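# A Short Proof of the Rates for Robust Covariance Estimation in Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an approximate factor model with observed factors, Fan, Wang and Zhong showed that an entrywise accurate estimate of the joint covariance of the data and the factors yields good estimates of the covariance of the data and of its inverse. We give a short, self-contained proof of their theorem. The estimated loadings are written as the image of the true loadings under a linear map close to the identity. The rate for the inverse then follows without the Woodbury formula. The argument is deterministic and includes the analysis of thresholding. We also make explicit the conventions on which the original statement relies, and show that it fails without them.

**Keywords:** Approximate factor model, Precision matrix, Multiplicative perturbation, Thresholding.

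## 1 Introduction

Large covariance matrices and their inverses are needed in portfolio choice, classification and many other problems. When the dimension $p$ is comparable to the sample size $n$ or exceeds it, they can be estimated well only under structural assumptions. A common choice is the approximate factor model
$$y_t=Bf_t+u_t,\qquad t\le n. \tag{1.1}$$
Here $B$ is a $p\times r$ matrix of loadings, the factors $f_t$ have covariance $\Sigma_f$, and the noise $u_t$ is uncorrelated with $f_t$ and has a sparse covariance $\Sigma_u$. Thus $y_t$ has covariance
$$\Sigma=B\Sigma_fB^\top+\Sigma_u. \tag{1.2}$$

For observed factors, Fan, Fan and Lv (2008) treated diagonal $\Sigma_u$, and Fan, Liao and Mincheva (2011) treated sparse $\Sigma_u$ under exponential-type tails. Latent factors were studied by Fan, Liao and Mincheva (2013) and by Fan, Liu and Wang (2018), who separated the matrix analysis from the construction of pilot estimators. Fan, Wang and Zhong (2016), henceforth FWZ, made such a separation for observed factors in order to accommodate heavy tails. Their main result, Theorem 3.1, converts an entrywise error bound for the joint covariance of $(y_t,f_t)$ into rates for $\Sigma_u$, $\Sigma$ and both inverses.

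The difficult part is $\Sigma^{-1}$. The estimator of $\Sigma$ may have a diverging error in operator norm, so the usual perturbation bound for inverses is of no direct use. The proofs known to us, including that of FWZ, instead apply the Woodbury formula to both matrices and compare the two expressions factor by factor. In FWZ this gives four terms. Bounding them requires rates for $\Sigma_u^{-1}B\Sigma_f$, for an auxiliary $r\times r$ matrix and its inverse, and for the estimation errors of all three. Their proof also uses a second four-term expansion, with trace computations, for the relative Frobenius norm. It quotes the thresholding bound and a bound on $B^\top\Sigma^{-1}B$ from earlier papers.

This paper replaces the Woodbury analysis by one observation. Normalize $\Sigma_f=I$. For pervasive factors, the estimated loadings can be written as $\widehat B=MB$ with $M$ close to the identity. Then
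$$M\Sigma M^\top=\widehat B\widehat B^\top+M\Sigma_uM^\top .$$
The right side is close to the estimator, because the large low-rank parts agree exactly. The inverse of the left side is close to $\Sigma^{-1}$, because $M^{-1}$ is close to the identity. The remaining rates follow from expanding $\widehat B\widehat B^\top$ and from a scalar inequality for thresholding. We quote nothing beyond textbook linear algebra.

The ingredients have a history. Rewriting an additive error as a multiplicative one is a standard device of relative perturbation theory; see Demmel and Veselić (1992), Eisenstat and Ipsen (1995) and the survey of Ipsen (1998). Our contribution is its use in the present problem, which we have not seen elsewhere. The thresholding bound is known (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009; Cai and Liu, 2011). We reprove it through an entrywise inequality of the kind used by Cai and Zhou (2012). The bound in relative Frobenius norm is a condensed form of the argument of Fan, Fan and Lv (2008) and FWZ.

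We write $\|A\|_\infty=\max_{ij}|A_{ij}|$, and use $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. The relative Frobenius norm is $\|A\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$. For symmetric matrices, $\lambda_j$ is the $j$th largest eigenvalue and $\succeq$ is the positive semidefinite order. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $r$ and the constants in Assumptions 2.1 and 2.2.

Section 2 recalls the assumptions and the estimator. Section 3 states the results and compares the hypotheses with the wording of FWZ. The proofs are in the appendix.

## 2 Robust covariance estimation

### 2.1 Assumptions

Write $\Sigma_u=(\sigma_{ij})$. For $q\in[0,1]$, its sparsity is measured by
$$m_p=\max_{i\le p}\sum_{j\le p}|\sigma_{ij}|^q,\qquad\text{with }0^0=0 .$$

**Assumption 2.1.** The number $r$ is fixed, and the eigenvalues of $\Sigma_u$ and $\Sigma_f$ lie in $[1/C_0,C_0]$ for a constant $C_0\ge1$.

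**Assumption 2.2.** (i) $\lambda_r(\Sigma)>c_0p$ for a constant $c_0>0$. (ii) $\|B\|_\infty\le C_0$.

FWZ also assume independent observations with bounded fourth moments. This serves only to construct a pilot estimator. Since the accuracy of the pilot is a hypothesis of their theorem, we do not need that assumption.

### 2.2 The estimation procedure

The vector $z_t=(y_t^\top,f_t^\top)^\top$ has covariance
$$\Sigma_z=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix}=\begin{pmatrix}\Sigma&B\Sigma_f\\ \Sigma_fB^\top&\Sigma_f\end{pmatrix}.$$
Given a level $\tau>0$, the estimator of FWZ is built as follows.

**Step 1.** Take a symmetric pilot estimator $\widehat\Sigma_z$, with blocks $\widehat\Sigma_{11},\widehat\Sigma_{12},\widehat\Sigma_{21},\widehat\Sigma_{22}$. For heavy-tailed data FWZ use entrywise Huber estimators.

**Step 2.** Put $\widehat\Sigma_u=(\hat\sigma_{ij})=\widehat\Sigma_{11}-\widehat\Sigma_{12}\widehat\Sigma_{22}^{-1}\widehat\Sigma_{21}$ and $\tau_{ij}=\tau(\hat\sigma_{ii}\hat\sigma_{jj})^{1/2}$. Let $\widehat\Sigma_u^{\mathcal T}$ have diagonal entries $\hat\sigma_{ii}$ and off-diagonal entries $s_{ij}(\hat\sigma_{ij})\,\mathbf 1\{|\hat\sigma_{ij}|\ge\tau_{ij}\}$.

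**Step 3.** Return $\widehat\Sigma^{\mathcal T}=\widehat\Sigma_{12}\widehat\Sigma_{22}^{-1}\widehat\Sigma_{21}+\widehat\Sigma_u^{\mathcal T}$.

Here $s_{ij}=s_{ji}$ is a generalized shrinkage function (Rothman, Levina and Zhu, 2009). Of its defining properties we use only $|s_{ij}(x)-x|\le\tau_{ij}$.

## 3 Theoretical analysis

### 3.1 Error bounds

We begin with the observation from the introduction. Neither bound below grows with the size of the low-rank part.

**Lemma 3.1.** *Let $\Sigma=BB^\top+\Sigma_u$, where $\Sigma_u$ is positive definite and $B\in\mathbb R^{p\times r}$ has rank $r$. Let $\widehat B\in\mathbb R^{p\times r}$ satisfy*
$$\kappa:=\|\widehat B-B\|\big/\lambda_r(BB^\top)^{1/2}\le 1/2 .$$
*Then there is a positive definite matrix $\widetilde\Sigma$ such that*
$$\|\widetilde\Sigma-(\widehat B\widehat B^\top+\Sigma_u)\|\le3\kappa\|\Sigma_u\|,\qquad \|\widetilde\Sigma^{-1}-\Sigma^{-1}\|\le6\kappa\|\Sigma^{-1}\| .$$

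The main theorem holds for each realization of the pilot. Set
$$\varepsilon=\|\widehat\Sigma_z-\Sigma_z\|_\infty,\qquad \eta=m_p\tau^{1-q}.$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2 there is a constant $L=L(C_0,c_0,r)\ge1$ such that the following hold whenever $\varepsilon\le1/L$ and $0<\tau\le1$.*

*(i) The procedure is well defined, and*
$$\|\widehat\Sigma^{\mathcal T}-\Sigma\|_\infty\lesssim\varepsilon+\tau. \tag{3.1}$$

*(ii) If $\tau\ge L\varepsilon$, then*
$$\|\widehat\Sigma_u^{\mathcal T}-\Sigma_u\|\lesssim\eta, \tag{3.2}$$
$$\|\widehat\Sigma^{\mathcal T}-\Sigma\|_\Sigma\lesssim\sqrt p\,\varepsilon^2+\eta, \tag{3.3}$$
*and, whenever the inverse in question exists,*
$$\|(\widehat\Sigma_u^{\mathcal T})^{-1}-\Sigma_u^{-1}\|\lesssim\eta\,\|(\widehat\Sigma_u^{\mathcal T})^{-1}\|, \tag{3.4}$$
$$\|(\widehat\Sigma^{\mathcal T})^{-1}-\Sigma^{-1}\|\lesssim\eta\,\big(1+\|(\widehat\Sigma^{\mathcal T})^{-1}\|\big). \tag{3.5}$$

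*(iii) If $\tau\ge L\varepsilon$ and $\eta\le1/L$, then $\widehat\Sigma^{\mathcal T}\succeq\widehat\Sigma_u^{\mathcal T}\succeq I/(2C_0)$. Hence both inverses exist, and the errors in (3.4) and (3.5) are $\lesssim\eta$.*

Substituting the statistical rate gives the five conclusions of Theorem 3.1 of FWZ.

**Corollary 3.1** (Fan, Wang and Zhong). *Let Assumptions 2.1 and 2.2 hold, and let $w_n=\sqrt{\log p/n}\to0$. Suppose that $\varepsilon=O_P(w_n)$ and $\tau\asymp w_n$. Then*
$$\|\widehat\Sigma^{\mathcal T}-\Sigma\|_\infty=O_P(w_n). \tag{3.6}$$
*Let the multiplier in $\tau$ be large enough that $P(\tau\ge L\varepsilon)\to1$. Then*
$$\|\widehat\Sigma_u^{\mathcal T}-\Sigma_u\|=O_P(m_pw_n^{1-q}),\qquad \|\widehat\Sigma^{\mathcal T}-\Sigma\|_\Sigma=O_P\Big(\frac{\sqrt p\log p}{n}+m_pw_n^{1-q}\Big). \tag{3.7}$$
*If also $m_p\tau^{1-q}\le1/L$ for large $n$, then*
$$\|(\widehat\Sigma_u^{\mathcal T})^{-1}-\Sigma_u^{-1}\|=O_P(m_pw_n^{1-q}),\qquad \|(\widehat\Sigma^{\mathcal T})^{-1}-\Sigma^{-1}\|=O_P(m_pw_n^{1-q}). \tag{3.8}$$
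*More generally, if $m_pw_n^{1-q}$ is bounded by an arbitrary constant, each rate in (3.8) holds if and only if the estimated inverse in it exists with probability tending to one and has norm $O_P(1)$.*

If $P(\varepsilon\le Aw_n)\to1$ for a constant $A$, one may take $\tau=LAw_n$. FWZ obtain a bound of this form for their Huber pilot as $p\to\infty$. If only $\varepsilon=O_P(w_n)$ is known, choose $A$ with $\limsup P(\varepsilon>Aw_n)\le\gamma$. Theorem 3.1 with $\tau=LAw_n$ then gives the same rates with probability at least $1-\gamma-o(1)$, for any prescribed $\gamma>0$.

### 3.2 Comparison with the original hypotheses

Our statement spells out three conventions that FWZ leave implicit. Their proof uses each of them, and the theorem is false without them.

First, FWZ write Assumption 2.1 as two-sided bounds on $\|\Sigma_u\|$ and $\|\Sigma_f\|$, but use the lower bounds for the smallest eigenvalues. Without this reading, $\Sigma_u^{-1}$ need not exist. They likewise use consistency of the pilot to invert $\widehat\Sigma_{22}$. Without $w_n\to0$, the hypothesis would allow $\widehat\Sigma_{22}=0$ for infinitely many $n$.

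Second, "$\tau\asymp w_n$" must mean that the threshold dominates the noise, as it does in the thresholding results they quote. In both examples below, $p=n$, $r=1$, $\Sigma_f=1$, $s_{ij}(x)=x$, and $q\in[0,1]$ is arbitrary. The data may be taken Gaussian.

**Example 3.1.** Let $B=(1,\dots,1)^\top$ and $\Sigma_u=I$, so that $m_p=1$. Form the pilot from $\Sigma_z$ by adding $\xi w_n$ to every off-diagonal entry of $\Sigma_{11}$, where $\xi$ is a standard exponential variable. Then $\varepsilon=O_P(w_n)$. Suppose $\tau\le Aw_n$ for some constant $A$. On the event $\{\xi\ge A\}$, which has probability $e^{-A}$, no entry is removed and $\|\widehat\Sigma_u^{\mathcal T}-\Sigma_u\|=(p-1)\xi w_n\to\infty$.

Third, FWZ ask that $n$ be large enough for $m_pw_n^{1-q}$ to be bounded, and then treat $\|(\widehat\Sigma_u^{\mathcal T})^{-1}\|$ as $O_P(1)$. A small bound justifies this, as does the condition $m_pw_n^{1-q}\to0$ used by Fan, Liao and Mincheva (2011) for $q=0$. An arbitrary bound does not, even for an exact pilot. The next example is an instance of the well-known fact that thresholding can destroy positive definiteness.

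**Example 3.2.** Take any $\tau\asymp w_n$ and put $k=\lfloor1/\tau\rfloor$. For large $n$ we have $2\le k\le p/4$ and $1/(2k)<\tau\le1/k$. Let $J$ be the $k\times k$ matrix of ones, and set
$$G=I_k+\frac{J-I_k}{2k},\qquad \Sigma_u=\begin{pmatrix}G&-J/k&0\\-J/k&G&0\\0&0&I_{p-2k}\end{pmatrix}.$$
Let $B$ be the indicator vector of the last $p-2k$ coordinates. The eigenvalues of $\Sigma_u$ are $1$ and $a-1/(2k)$ for $a\in\{1/2,1,5/2\}$, and $\lambda_1(\Sigma)>p/2$. So the assumptions hold. Moreover $m_p\le3k^{1-q}$, which gives $m_p\tau^{1-q}\le3$.

With $\widehat\Sigma_z=\Sigma_z$, thresholding replaces $G$ by $I_k$ and changes nothing else. Both $\widehat\Sigma_u^{\mathcal T}$ and $\widehat\Sigma^{\mathcal T}$ then annihilate the indicator vector of the first $2k$ coordinates, so neither is invertible.

Thus (3.8) can fail under an arbitrary bound. The last sentence of Corollary 3.1 covers exactly the cases in which it remains true.

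## A Appendix

**Proof of Lemma 3.1.** Put
$$M=I+(\widehat B-B)(B^\top B)^{-1}B^\top,\qquad \widetilde\Sigma=M\Sigma M^\top .$$
Then $MB=\widehat B$. Since $\|(B^\top B)^{-1}B^\top\|=\lambda_r(BB^\top)^{-1/2}$, we have $\|M-I\|\le\kappa$. So $M$ is invertible, with $\|M^{-1}-I\|\le\kappa/(1-\kappa)\le2\kappa\le1$. Now
$$\widetilde\Sigma-(\widehat B\widehat B^\top+\Sigma_u)=M\Sigma_uM^\top-\Sigma_u,\qquad \widetilde\Sigma^{-1}-\Sigma^{-1}=M^{-\top}\Sigma^{-1}M^{-1}-\Sigma^{-1}.$$
Both differences have the form $(I+K)X(I+K)^\top-X=KX+XK^\top+KXK^\top$ with $\|K\|\le1$. Such a matrix has norm at most $3\|K\|\|X\|$. ∎

**Proof of Theorem 3.1.** The implied constants below do not depend on $L$, which we take sufficiently large.

*The loadings.* Replace $f_t$ by $\Sigma_f^{-1/2}f_t$. That is, replace $B$, $\widehat\Sigma_{12}$ and $\widehat\Sigma_{22}$ by $B\Sigma_f^{1/2}$, $\widehat\Sigma_{12}\Sigma_f^{-1/2}$ and $\Sigma_f^{-1/2}\widehat\Sigma_{22}\Sigma_f^{-1/2}$. This leaves $\Sigma$, $\Sigma_u$ and their estimators unchanged. By Assumption 2.1 we may therefore suppose that
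$$\Sigma_{22}=I,\qquad \Sigma_{12}=B,\qquad \|B\|_\infty\lesssim1,\qquad \|\widehat\Sigma_z-\Sigma_z\|_\infty\lesssim\varepsilon .$$
The eigenvalues of the $r\times r$ matrix $\widehat\Sigma_{22}$ are $1+O(\varepsilon)$. Hence it is positive definite and $\|\widehat\Sigma_{22}^{-1/2}-I\|\lesssim\varepsilon$. Put $\widehat B=\widehat\Sigma_{12}\widehat\Sigma_{22}^{-1/2}$, so that $\widehat\Sigma^{\mathcal T}=\widehat B\widehat B^\top+\widehat\Sigma_u^{\mathcal T}$. The $p\times r$ matrix
$$\Delta=\widehat B-B=(\widehat\Sigma_{12}-B)\widehat\Sigma_{22}^{-1/2}+B(\widehat\Sigma_{22}^{-1/2}-I)$$
satisfies $\|\Delta\|_\infty\lesssim\varepsilon$, and thus $\|\Delta\|_F\lesssim\sqrt p\,\varepsilon$. With $E=\widehat\Sigma_u^{\mathcal T}-\Sigma_u$,
$$\widehat\Sigma^{\mathcal T}-\Sigma=D+E,\qquad D=\widehat B\widehat B^\top-BB^\top=\Delta B^\top+B\Delta^\top+\Delta\Delta^\top. \tag{A.1}$$

*The max norm.* Each entry of $D$ is a sum of $3r$ products, so $\|D\|_\infty\lesssim\varepsilon$. Since $\widehat\Sigma_u-\Sigma_u=(\widehat\Sigma_{11}-\Sigma)-D$, also $\delta:=\|\widehat\Sigma_u-\Sigma_u\|_\infty\lesssim\varepsilon$. Hence every $\hat\sigma_{ii}$, and so every $\tau_{ij}/\tau$, lies in $[1/(2C_0),2C_0]$. Thresholding moves an entry by at most $\tau_{ij}$, so $|E_{ij}|\le\delta+\tau_{ij}\lesssim\varepsilon+\tau$. This proves (3.1).

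From now on $\tau\ge L\varepsilon$, so that $\delta\le\tau/(4C_0)\le\tau_{ij}/2$. We also have $\varepsilon\le\tau\le C_0\eta$, because $m_p\ge\sigma_{11}^q\ge1/C_0$ and $\tau\le1$.

*The sparse part.* We claim that $|E_{ij}|\le3|\sigma_{ij}|$ for all $i,j$. On the diagonal, $|E_{ii}|\le\delta\le\sigma_{ii}$. Off the diagonal, if $|\sigma_{ij}|<\tau_{ij}/2$, then $|\hat\sigma_{ij}|<\tau_{ij}$ and $E_{ij}=-\sigma_{ij}$. Otherwise $|E_{ij}|\le3\tau_{ij}/2\le3|\sigma_{ij}|$. Together with $|E_{ij}|\lesssim\tau$, the claim gives
$$|E_{ij}|\lesssim\min\{\tau,|\sigma_{ij}|\}\le\tau^{1-q}|\sigma_{ij}|^q .$$
The operator norm of a symmetric matrix is at most its largest absolute row sum. Hence $\|E\|\lesssim\eta$, which is (3.2).

*The relative Frobenius norm.* From $\Sigma\succeq BB^\top$ and $\Sigma\succeq\Sigma_u$ we get $\|\Sigma^{-1/2}B\|\le1$ and $\|\Sigma^{-1}\|\le C_0$. By (A.1) and $\|E\|_F\le\sqrt p\,\|E\|$,
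$$\|\widehat\Sigma^{\mathcal T}-\Sigma\|_\Sigma\lesssim p^{-1/2}\big(\|\Delta\|_F+\|\Delta\|_F^2+\|E\|_F\big)\lesssim\varepsilon+\sqrt p\,\varepsilon^2+\eta .$$
This proves (3.3).

*The inverses.* The identity
$$X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1} \tag{A.2}$$
turns (3.2) into (3.4). For (3.5), suppose first that $p\ge2C_0/c_0$. Weyl's inequality gives $\lambda_r(BB^\top)\ge c_0p-C_0\ge c_0p/2$. Since $\|\Delta\|\lesssim\sqrt p\,\varepsilon$, Lemma 3.1 applies with $\kappa\lesssim\varepsilon$. Combined with (3.2), it yields
$$\|\widehat\Sigma^{\mathcal T}-\widetilde\Sigma\|\lesssim\eta,\qquad \|\widetilde\Sigma^{-1}-\Sigma^{-1}\|\lesssim\varepsilon .$$
If $p<2C_0/c_0$, the same bounds hold with $\widetilde\Sigma=\Sigma$, by (3.1) and $\|\cdot\|\le p\|\cdot\|_\infty$. In either case $\|\widetilde\Sigma^{-1}\|\lesssim1$, and (A.2) gives
$$\|(\widehat\Sigma^{\mathcal T})^{-1}-\Sigma^{-1}\|\le\|(\widehat\Sigma^{\mathcal T})^{-1}-\widetilde\Sigma^{-1}\|+\|\widetilde\Sigma^{-1}-\Sigma^{-1}\|\lesssim\eta\,\|(\widehat\Sigma^{\mathcal T})^{-1}\|+\varepsilon .$$
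This proves (3.5).

Finally, if $\eta\le1/L$, then $\|E\|\le1/(2C_0)$ by (3.2). Hence $\widehat\Sigma^{\mathcal T}\succeq\widehat\Sigma_u^{\mathcal T}=\Sigma_u+E\succeq I/(2C_0)$, which is (iii). ∎

**Proof of Corollary 3.1.** With probability tending to one, $\varepsilon\le1/L$ and $\tau\le1$. Also $\eta\asymp m_pw_n^{1-q}$. So (3.6), (3.7) and (3.8) follow from parts (i), (ii) and (iii) of Theorem 3.1. In the last assertion, sufficiency follows from (3.4) and (3.5). Necessity follows from the triangle inequality, since $\|\Sigma_u^{-1}\|$, $\|\Sigma^{-1}\|$ and $m_pw_n^{1-q}$ are bounded. ∎

## References

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36** 2577–2604.

Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* **106** 672–684.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40** 2389–2420.

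Demmel, J. and Veselić, K. (1992). Jacobi's method is more accurate than QR. *SIAM J. Matrix Anal. Appl.* **13** 1204–1245.

Eisenstat, S. C. and Ipsen, I. C. F. (1995). Relative perturbation techniques for singular value problems. *SIAM J. Numer. Anal.* **32** 1972–1988.

Fan, J., Fan, Y. and Lv, J. (2008). High dimensional covariance matrix estimation using a factor model. *J. Econometrics* **147** 186–197.

Fan, J., Liao, Y. and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. *Ann. Statist.* **39** 3320–3356.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. Ser. B* **75** 603–680.

Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. *Ann. Statist.* **46** 1383–1414. arXiv:1507.08377.

Fan, J., Wang, W. and Zhong, Y. (2016). Robust covariance estimation for approximate factor models. arXiv:1602.00719. Published in *J. Econometrics* **208** (2019) 5–22. Our numbering and comments refer to the arXiv version.

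Ipsen, I. C. F. (1998). Relative perturbation results for matrix eigenvalues and singular values. *Acta Numer.* **7** 151–201.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* **104** 177–186.
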